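# Balancing Hindsight Labels in MDPs with Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hindsight Learning labels each decision with the cost that a clairvoyant planner would incur after it, and takes the decision with the best average label. The resulting policy can be far from optimal. We ask how well *any* rule can do with these labels, and answer the question for inventory problems with arbitrarily correlated inputs. With backlogged demand and any lead time, the best ratio to the optimal non-anticipatory cost is exactly $e/(e-1)\approx1.58$. It is attained by a policy that needs only two regressions on hindsight labels. This improves the factor 2 of the dual-balancing policy of Levi, Pál, Roundy and Shmoys. With lost sales and any positive lead time, the best ratio is $(1+o(1))\,p/h$ as $p/h\to\infty$, where $p$ is the lost-sales penalty and $h$ the holding cost.

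## 1 Introduction

Stock, servers and other capacity must often be ordered before the demand for them is known. Meanwhile, sales, bookings and market signals keep changing the forecast. An optimal policy anticipates these changes, but computing it takes a dynamic program over all histories.

Sinclair et al. (2022) model such problems as MDPs with exogenous inputs (Exo-MDPs) and propose Hindsight Learning as a cheaper approach. A planner that sees an entire input trace assigns a label to each action. The learner imitates the *Bayes selector*, which takes the action whose label is best on average. They bound its regret by a sum of hindsight biases and show that the regret can be linear in the horizon. As a remedy, they suggest correcting the labels with baselines.

This leaves open whether the fault lies in the labels or in the decision to optimize their average. We study the question on inventory control, which Sinclair et al. list as an Exo-MDP and equip with a planner but do not analyze. It is a demanding test, because the planner can meet every demand just in time and so regards the problem as costless.

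We find that the labels can be much more useful than their average. The Bayes selector can cost $\Omega(T)$ times the optimum over $T$ periods, even with i.i.d. demand. It keeps postponing orders because it always expects to learn the future one period later. Our algorithm, *Hindsight Balancing*, records how much expected cost this waiting has already caused and orders accordingly. On a class of Exo-MDPs that includes backlogged inventory, its regret is at most $1/(e-1)$ times the planner's over-optimism at the initial state.

We also determine the limits of the labels. Our lower bounds hold for every *forecast rule*, meaning a policy that knows the conditional law of all future demands but not when further signals will arrive. Table 1 summarizes the results.

| Model | Earlier guarantee | Our guarantee | Lower bound for forecast rules |
|---|---|---|---|
| Backlog with any lead time, or lost sales with none | $2$ | $e/(e-1)$ | $e/(e-1)$ |
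| Lost sales with positive lead time, $p\ge h$ | $2$, for restricted correlation | $(1+\sqrt{p/h})^2$ | $p/h$ |

*Table 1: Ratios to the optimal non-anticipatory cost. The last two columns allow arbitrary correlation.*

## 2 Related Work

**Hindsight optimization.** Mercier and Van Hentenryck (2007) and Sinclair et al. (2022) bound the regret of the Bayes selector by sums of per-period errors. Vera and Banerjee (2021) and Besbes et al. (2022) control such errors in resource allocation under distributional assumptions. Information relaxation (Brown et al., 2010) corrects the planner with penalties, which can be improved iteratively (Chen et al., 2020). Nested simulation gives approximation schemes for stopping (Chen and Goldberg, 2018) and packing (Cetin et al., 2025), with additive error or under moment conditions. Those methods simulate future forecasts, so they are not forecast rules.

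**Cost balancing.** The closest work is by Levi et al. (2007). They charge each unit its lifetime holding cost when it is ordered, and equate this charge with the expected shortage cost in each period. This *dual-balancing* policy has ratio 2 for backlogged demand under arbitrary correlation. In their model, the Bayes selector is what they call the minimizing policy. Truong (2014) obtains ratio 2 with a different policy. We know of no smaller constant for a policy that only evaluates conditional expectations of future demand.

Levi, Janakiraman and Nagarajan (2008) extend the factor 2 to lost sales with lead times, for independent demands and certain correlated models. Our lost-sales policy is a weighted version of theirs. What is new is its analysis under arbitrary correlation and the matching lower bound. Constants below 2 are known for continuous-review Poisson models (Xin, 2022; Hu, 2026).

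**Tools.** We treat units separately, following Axsäter (1990) and Muharremoglu and Tsitsiklis (2008). The exponential buying schedule and the recursion in our first lower bound come from randomized ski rental (Karlin et al., 1994). Our upper bound follows its primal-dual analysis (Buchbinder and Naor, 2009). In our setting the purchase price is a conditional expectation that can rise and fall. We handle this by measuring each period's rent in units of that period's price.

## 3 Problem Setting and Definitions

### 3.1 Inventory Exo-MDPs

The input $\xi_t$ consists of the demand in period $t$ and an arbitrary signal. The trace $\boldsymbol\xi$ has an arbitrary law, which actions do not affect. We write $\mathbb E_t$ for expectation given $\boldsymbol\xi_{<t}$.

In each period $t=1,\dots,T$, the agent sees $\boldsymbol\xi_{<t}$ and orders $q_t\ge0$. The order arrives just before the demand of period $t+L$, which we denote by $d_t$. Thus $d_s$ has been observed when $q_t$ is chosen if $s<t-L$. The system starts empty, no demand precedes $d_1$, and total demand is at most $\bar y$.

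With **backlogging**, let $y_t=\sum_{s\le t}q_s$ and $D_t=\sum_{s\le t}d_s$. The cost is
$$\sum_t\big[h(y_t-D_t)^++p(D_t-y_t)^+\big].\tag{1}$$
With **lost sales**, the cost is $\sum_t(hI_t+p\ell_t)$, where $I_0=0$ and
$$I_t=(I_{t-1}+q_t-d_t)^+,\qquad \ell_t=(d_t-I_{t-1}-q_t)^+.$$

Let $C(\pi)$ be the expected cost of a policy $\pi$. Let $C^\star$ be its infimum over non-anticipatory policies, and let $C^\dagger$ be the expected hindsight-optimal cost. We set $\mathrm{Regret}(\pi)=C(\pi)-C^\star$. The gap $C^\star-C^\dagger$ is the planner's over-optimism at the initial state. In both inventory models, $C^\dagger=0$.

Our main guarantee holds for a larger class.

**Definition 1.** In a *tracking Exo-MDP*, the agent chooses levels $0\le y_1\le\dots\le y_T\le\bar y$ and pays $\sum_tc_t(y_t,\boldsymbol\xi)$. Each $c_t(\cdot,\boldsymbol\xi)$ is convex and $K$-Lipschitz, and costs are integrable. On every trace there are minimizers $y_t^\circ$ of $c_t$ with $y_1^\circ\le\dots\le y_T^\circ$.

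Backlogging is the case $y_t^\circ=D_t$. The definition also allows holding and shortage costs that are nonlinear, random or time-varying.

Lost sales with $L=0$ reduce to (1). Let $y_t$ be $D_{t-1}$ plus the stock after ordering. The cost is then (1), with the extra constraint $y_t\ge D_{t-1}$. Replacing $y_t$ by $\max(y_t,D_{t-1})$ enforces this constraint, remains non-anticipatory and cannot increase the cost.

### 3.2 Hindsight Labels

Once level $y$ is chosen in period $t$, the planner plays $\max(y,y_s^\circ)$ in each later period $s$. In cost form, the label used by Hindsight Learning is therefore
$$Q_t^\dagger(y,\boldsymbol\xi)=c_t(y,\boldsymbol\xi)+\sum_{s>t}c_s\big(\max(y,y_s^\circ),\boldsymbol\xi\big).$$
For $u\in[0,\bar y)$, let $g_t(u)$ and $\lambda_t(u)$ be the right derivatives of $c_t$ and $Q_t^\dagger$ at $u$. We call $u$ a *unit*, and write $v^\pm=\max(\pm v,0)$.

**Lemma 1.** *On every trace, $\lambda_t(u)^-=g_t(u)^-$ and $\lambda_t(u)^+=\sum_{s\ge t}g_s(u)^+$. In particular, $\lambda_t(u)^+$ is nonincreasing in $t$.*

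All proofs are in Appendix B. Define the *waiting cost* and the *buying cost* of unit $u$ by
$$W_t(u)=\mathbb E_t\big[\lambda_t(u)^-\big],\qquad B_t(u)=\mathbb E_t\big[\lambda_t(u)^+\big].\tag{2}$$
The average label has slope $B_t-W_t$. So, up to ties, the Bayes selector buys a unit only when the waiting cost of a single period exceeds the whole buying cost.

With lost sales, the planner orders exactly the shortfall in every later period. Omitting costs that $q_t$ cannot affect, the label of the order $q_t=q$ is
$$G_t(I_{t-1}+q)+p(d_t-I_{t-1}-q)^+,\qquad G_t(v)=h\sum_{s=t}^T(v-d_t-\dots-d_s)^+.\tag{3}$$

### 3.3 Forecast Rules

**Definition 2.** The *forecast* in period $t$ is the conditional law of $(d_1,\dots,d_T)$ given $\boldsymbol\xi_{<t}$. A *forecast rule* chooses $q_t$ from the parameters $(T,L,h,p)$, the forecasts of periods $1,\dots,t$, and private randomness. It has *ratio $R$* on a family of instances if $C(\pi)\le RC^\star$ on each of them.

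A forecast rule may use unlimited computation. The forecast determines the observed demands and the joint conditional law of all labels, at all states and actions. So any policy built from that law is a forecast rule. Examples include the Bayes selector, cloning of hindsight-optimal actions, dual balancing and open-loop re-optimization.

## 4 Using Hindsight Labels: An Example

Consider lost sales with lead time $L$ and an even horizon $T$. Let $h=1$ and $p=T^2/8$, and let the demands $d_t$ be i.i.d. Bernoulli$(1/T)$.

**Bayes selector.** Suppose that $t\le T/2$ and nothing has been ordered. By (3), the average label is convex in $q$, and its slope at $q=0$ is
$$\sum_{k=1}^{T-t+1}(1-1/T)^k-\frac pT\ \ge\ \frac T4-\frac T8>0.$$
The Bayes selector therefore orders nothing during the first half of the horizon. It pays at least $T^2/16$.

**Keeping one unit.** Now order one unit at the start and replace it after each sale. Holding costs at most $T$. A demand is lost only if another demand occurred in the preceding $L$ periods, so lost sales cost at most $LT/8$ in expectation. The Bayes selector is thus worse than optimal by a factor of at least $T/(16+2L)$.

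**Balancing.** The labels reveal the mistake. For $L=0$, the first unit has waiting cost $T/8$ per period and buying cost at most $T$. Each single postponement looks cheap, but eight of them cost at least as much as buying.

## 5 Hindsight Balancing

Hindsight Balancing estimates the two functions in (2) separately. For each unit it keeps a clock, which accumulates waiting cost as a fraction of the current buying cost. Let
$$\gamma=\frac e{e-1},\qquad \varphi(z)=\frac{e^z-1}{e-1}.$$

> **Algorithm 1: Hindsight Balancing**
>
> **Input:** estimates $\hat W_t(u),\hat B_t(u)\ge0$, computed from $\boldsymbol\xi_{<t}$.
>
> 1. Set $z_0(u)=0$ for all $u\in[0,\bar y)$.
> 2. In period $t$, set $z_t(u)=\min\{1,\ z_{t-1}(u)+\hat W_t(u)/\hat B_t(u)\}$. If $\hat B_t(u)=0$, set $z_t(u)=1$.
> 3. Raise the level to $y_t=\int_0^{\bar y}\varphi(z_t(u))\,du$.

The labels $\lambda_t(u)^\pm$ do not depend on the policy. Training is therefore ordinary regression on recorded traces, with no roll-outs.

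With exact estimates there is also a randomized form. Draw one threshold $\theta\in[0,1]$ with distribution function $\varphi$, and buy each unit when its clock reaches $\theta$. By convexity, $W_t$ is nonincreasing in $u$ and $B_t$ is nondecreasing. The purchased units thus form an initial interval, which can be found by bisection. For integer demands in (1), this form places integer orders.

**Lost sales with a lead time.** Here the customer served by a unit depends on losses that have not yet been observed, so units cannot be treated separately. Let $H_t(q)=G_t(I_{t-1}+q)-G_t(I_{t-1})$. For $\beta>0$, the *$\beta$-balancing policy* orders the smallest $q_t\ge0$ such that
$$\mathbb E_t[H_t(q_t)]=\beta p\,\mathbb E_t\big[(d_t-I_{t-1}-q_t)^+\big].\tag{4}$$
A solution exists because both sides are continuous, the left starts at zero and the right decreases to zero. Apart from the weight $\beta$, the two sides integrate the positive and negative parts of the slope of the label (3). The case $\beta=1$ is dual balancing.

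## 6 Theoretical Guarantees

We first bound the regret of Algorithm 1, allowing for errors in its estimates. Let
$$\mathrm{Err}=\int_0^{\bar y}\mathbb E\Big[\sum_t|\hat W_t(u)-W_t(u)|+\max_t|\hat B_t(u)-B_t(u)|\Big]du.$$

**Theorem 2.** *In every tracking Exo-MDP, Hindsight Balancing satisfies*
$$\mathrm{Regret}(\pi)\le\frac{C^\star-C^\dagger}{e-1}+(1+\gamma)\,\mathrm{Err}.$$
*With exact estimates, the same bound holds for the randomized form. In particular, exact estimates give $C(\pi)\le\frac e{e-1}C^\star$ for backlogging with any lead time and for lost sales with $L=0$.*

The first term is a single gap at the initial state. It involves no sum over periods and no assumption on the inputs. Section 4 shows that the Bayes selector satisfies no such bound with any constant.

The second term can be controlled using recorded traces alone.

**Corollary 3.** *Let $\mathcal H$ be a finite class of $[0,1]$-valued functions of $(t,u,\boldsymbol\xi_{<t})$ that contains $W/K$ and $B/(TK)$. Fit the labels $\lambda^-/K$ and $\lambda^+/(TK)$ by least squares over $\mathcal H$ on $N$ independent traces, averaging uniformly over $t$ and $u$. With probability at least $1-\delta$, the rescaled fits give*
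$$\mathrm{Regret}(\pi)\le\frac{C^\star-C^\dagger}{e-1}+17\,\bar yKT^{3/2}\sqrt{\frac{\log(2|\mathcal H|/\delta)}N}.$$

Algorithm 1 uses only two numbers per unit in each period. In the worst case, the rest of the forecast adds nothing.

**Theorem 4.** *Fix $L\ge0$. No forecast rule has ratio below $e/(e-1)$ on all backlogging instances with lead time $L$. The same holds for lost sales with $L=0$.*

We now turn to lost sales with a positive lead time. Write $\rho=p/h$.

**Theorem 5.** *For lost sales with any lead time and any input law, the $\beta$-balancing policy satisfies*
$$C(\pi)\le(1+\beta)\max\{1,\ \rho+1/\beta\}\,C^\star.$$
*Hence dual balancing has ratio $2+2\rho$. For $\rho\ge1$, the choice $\beta=\rho^{-1/2}$ has ratio $(1+\sqrt\rho)^2$.*

To our knowledge, this is the first guarantee for this model that holds under arbitrary correlation and is independent of both $T$ and $L$. Its leading term is optimal.

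**Theorem 6.** *Fix $h,p>0$ and $L\ge1$. No forecast rule has ratio below $\rho$ on all lost-sales instances with these parameters.*

Some restriction on correlation is therefore necessary for the factor 2 of Levi, Janakiraman and Nagarajan (2008). The reason is that a missed customer can leave the next order stranded in stock. Whether that risk is worth insuring against depends on whether the agent will hear of the loss in time, and no hindsight label carries this information.

## 7 Conclusion

We separated two sources of error in Hindsight Learning. One comes from optimizing the average label, and a different rule on the same labels can remove it. The other comes from not knowing when information will arrive. It costs a factor $e/(e-1)$ with backlogging, and asymptotically $p/h$ with lost sales and a lead time.

Our results are worst-case bounds, and we have not evaluated the policies empirically. We do not improve the factor 2 for lost sales with a positive lead time and independent demands. The lower-order gap between Theorems 5 and 6 is also open, as is the best ratio when order sizes are capped.

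## References

- S. Axsäter. Simple solution procedures for a class of two-echelon inventory problems. *Operations Research*, 1990.
- O. Besbes, Y. Kanoria and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078, 2022.
- D. Brown, J. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
- N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 2009.
- S. Cetin, Y. Chen and D. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.
- N. Chen, X. Ma, Y. Liu and W. Yu. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295, 2020.
- Y. Chen and D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
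- M. Hu. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576, 2026.
- A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
- R. Levi, G. Janakiraman and M. Nagarajan. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Mathematics of Operations Research*, 2008.
- R. Levi, M. Pál, R. Roundy and D. Shmoys. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 2007.
- L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. *IJCAI*, 2007.
- A. Muharremoglu and J. Tsitsiklis. A single-unit decomposition approach to multiechelon inventory systems. *Operations Research*, 2008.
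- S. Sinclair, F. Frujeri, C.-A. Cheng, L. Marshall, H. Barbalho, J. Li, J. Neville, I. Menache and A. Swaminathan. Hindsight learning for MDPs with exogenous inputs. arXiv:2207.06272, 2022.
- V.-A. Truong. Approximation algorithm for the stochastic multiperiod inventory problem via a look-ahead optimization approach. *Mathematics of Operations Research*, 2014.
- A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 2021.
- L. Xin. 1.79-approximation algorithms for continuous review single-sourcing lost-sales and dual-sourcing inventory models. *Operations Research*, 2022.

## Appendix A: Table of Notation

| Symbol | Definition |
|---|---|
| $q_t,\ d_t$ | Order placed in period $t$, and the first demand it can serve |
| $h,\ p,\ \rho$ | Holding cost, shortage penalty, and $p/h$ |
| $C^\star,\ C^\dagger$ | Optimal non-anticipatory cost and expected hindsight cost |
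| $g_t,\ \lambda_t$ | Right derivatives of the period cost and of the label |
| $W_t,\ B_t,\ z_t$ | Waiting cost, buying cost and clock of a unit |
| $I_t,\ \ell_t$ | Leftover stock and lost sales |
| $G_t,\ H_t$ | Cost of holding a stock until it is sold, and its increase from an order |

## Appendix B: Proofs of Main Results

### B.1 Proof of Lemma 1

The right derivative of $y\mapsto c_s(\max(y,y_s^\circ))$ at $u$ is $g_s(u)^+$. Hence
$$\lambda_t(u)=g_t(u)+\sum_{s>t}g_s(u)^+.$$
If $g_t(u)\ge0$, every term is nonnegative and both identities hold. If $g_t(u)<0$, then $u<y_t^\circ\le y_s^\circ$ for all $s>t$. So $g_s(u)\le0$, the sum vanishes, and both identities hold again. ∎

### B.2 Proof of Theorem 2

We suppress $u$ where it is clear. Write $x_t=\varphi(z_t)$, $\Delta x_t=x_t-x_{t-1}$ and $\Delta z_t=z_t-z_{t-1}$. These are functions of $\boldsymbol\xi_{<t}$. The increments are nonnegative, and each sequence of increments sums to at most 1. Let $\varepsilon(u)$ be the integrand of $\mathrm{Err}$.

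**Step 1: the cost of a comparator.** Since $g_t$ is nondecreasing, $c_t(y_t^\circ)=c_t(0)-\int_0^{\bar y}g_t^-$. For every level $y$, this gives
$$c_t(y)-c_t(y_t^\circ)=\int_0^yg_t+\int_0^{\bar y}g_t^-=\int_0^yg_t^++\int_y^{\bar y}g_t^-.\tag{5}$$
Let $\pi'$ be any non-anticipatory policy, with levels $y'_t$. By conditioning on its private randomness, we may take it to be deterministic. Let $\tau=\tau(u)$ be the first $t$ with $y_t'>u$, or $T+1$ if there is none. Set $\lambda_{T+1}=0$. Summing (5) over $t$ and applying Lemma 1 gives
$$C(\pi')-C^\dagger=\int_0^{\bar y}\mathbb E\Big[\sum_{t<\tau}\lambda_t^-+\lambda_\tau^+\Big]du.\tag{6}$$

**Step 2: the cost of the algorithm.** We have $0\le x_t\le1$ and $\int x_t\,du=y_t$. Since $g_t$ is nondecreasing, $\int_0^{y_t}g_t\le\int_0^{\bar y}x_tg_t$. By (5),
$$c_t(y_t)-c_t(y_t^\circ)\le\int_0^{\bar y}\big[x_tg_t^++(1-x_t)g_t^-\big]du.$$
For the randomized form, this holds with equality after averaging over $\theta$, because unit $u$ has been bought by period $t$ with probability $x_t(u)$.

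Lemma 1 gives $\sum_tx_tg_t^+=\sum_t\Delta x_t\lambda_t^+$. Conditioning the $t$-th term on $\boldsymbol\xi_{<t}$, we obtain
$$C(\pi)-C^\dagger\le\int_0^{\bar y}\mathbb E\sum_t\big[B_t\Delta x_t+W_t(1-x_t)\big]du.\tag{7}$$

**Step 3: charging the algorithm to the clock.** The function $\varphi$ is convex and $\varphi'=\varphi+\gamma-1$. Therefore
$$\Delta x_t\le(x_t+\gamma-1)\Delta z_t.$$
If $z_t<1$, then $\hat W_t=\hat B_t\Delta z_t$. If $z_t=1$, then $x_t=1$. In either case, $\hat W_t(1-x_t)=\hat B_t\Delta z_t(1-x_t)$. Hence
$$\hat B_t\Delta x_t+\hat W_t(1-x_t)\le\gamma\,\hat B_t\Delta z_t.$$
Passing from the estimates to the true costs, the integrand of (7) is at most
$$\gamma\,\mathbb E\sum_t\hat B_t\Delta z_t+\varepsilon(u).\tag{8}$$

**Step 4: charging the clock to the comparator.** The update rule gives $\hat B_t\Delta z_t\le\hat W_t$. Using this for $t<\tau$,
$$\mathbb E\sum_t\hat B_t\Delta z_t\le\mathbb E\Big[\sum_{t<\tau}W_t+\sum_{t\ge\tau}B_t\Delta z_t\Big]+\varepsilon(u).$$
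The event $\{t<\tau\}$ and the increment $\Delta z_t$ are determined by $\boldsymbol\xi_{<t}$. We may therefore replace $W_t$ and $B_t$ on the right by $\lambda_t^-$ and $\lambda_t^+$. By Lemma 1, on every trace,
$$\sum_{t\ge\tau}\lambda_t^+\Delta z_t\le\lambda_\tau^+\sum_t\Delta z_t\le\lambda_\tau^+.$$
So $\mathbb E\sum_t\hat B_t\Delta z_t$ is at most the integrand of (6) plus $\varepsilon(u)$. Substituting into (8) and integrating over $u$,
$$C(\pi)-C^\dagger\le\gamma\big(C(\pi')-C^\dagger\big)+(1+\gamma)\mathrm{Err}.$$
Take the infimum over $\pi'$, subtract $C^\star-C^\dagger$, and use $\gamma-1=1/(e-1)$. The inventory statements follow from $C^\dagger=0$ and the reduction in Section 3.1. ∎

### B.3 Proof of Corollary 3

Let $Y\in[0,1]$ be either normalized label, and let $\psi^*\in\mathcal H$ be its conditional mean. Write $\langle\cdot\rangle$ for the uniform average over $(t,u)$. For $\psi\in\mathcal H$ and a single trace, let
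$$Z_\psi=\big\langle(\psi-Y)^2-(\psi^*-Y)^2\big\rangle,\qquad m_\psi=\mathbb EZ_\psi=\mathbb E\big\langle(\psi-\psi^*)^2\big\rangle.$$
Then $|Z_\psi|\le1$ and $\mathbb EZ_\psi^2\le4m_\psi$. By Bernstein's inequality, the sample mean of $Z_\psi$ is nonpositive with probability at most $\exp(-Nm_\psi/10)$.

The least-squares fit always has a nonpositive sample mean. By a union bound, with probability at least $1-\delta$ both fits satisfy $m_\psi\le\eta:=10\log(2|\mathcal H|/\delta)/N$. Bounding the maximum over $t$ by the Euclidean norm and applying Cauchy–Schwarz gives
$$\mathrm{Err}\le\bar y\big(KT\sqrt\eta+TK\sqrt{T\eta}\big)\le2\bar yKT^{3/2}\sqrt\eta.$$
The claim follows from Theorem 2, since $2\sqrt{10}\,(1+\gamma)<17$. ∎

### B.4 Proof of Theorem 4

**Instances.** Fix $m\ge2$, $0<\epsilon<1/(2m)$ and $T>2m$. Let $h=1$ and $p=T/(m\epsilon)$. There is at most one customer, so $d_t=\mathbf 1\{A=t\}$ for a random index $A$. Each index $t\le2m$ with $t\equiv1\pmod{L+1}$ has probability $\epsilon$, and $A=\infty$ otherwise. Thus
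$$\Pr(t-L\le A\le t)=\epsilon\qquad(1\le t\le2m).$$
In instance $j\in\{1,\dots,2m\}$, the signal in $\xi_j$ announces $A$. There are no other signals.

Ordering one unit immediately costs at most $T$. Alternatively, order only when a unit is known to be needed on its arrival. This incurs no holding cost. It is short at index $t$ only if $t\le j$ and $t-L\le A\le t$, so it costs at most $jp\epsilon$. Hence in instance $j$,
$$C^\star\le T\min(j/m,1).$$

**Cost of a forecast rule.** Let $t\le j$. On the event $A\ge t-L$, no demand or announcement has been seen, and the first $t$ forecasts form a fixed sequence that does not depend on $j$. Let $x_t$ be the mean of $\min(q_1+\dots+q_t,1)$ on that sequence, taken over the rule's randomness. The sequence $x_t$ is nondecreasing.

The expected shortage cost at index $t\le j$ is at least $p\epsilon(1-x_t)$. The event $A=\infty$ contributes holding cost at least $(1-2m\epsilon)(T-2m)x_j$. Both bounds also hold for lost sales with $L=0$.

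Let $\kappa=(1-2m\epsilon)(1-2m/T)$. If the rule has ratio $R$, then $r=R/\kappa-1$ satisfies
$$\frac1m\sum_{t\le j}(1-x_t)+x_j\le(1+r)\min(j/m,1)\qquad(1\le j\le2m).\tag{9}$$

**Solving the inequalities.** Let $S_j=\frac1m\sum_{t\le j}x_t$ and $w_j=r(1+j/m)+S_j$. For $1\le j\le m$, inequality (9) says that $r+x_j\le w_j$. Hence
$$w_j-w_{j-1}=\frac{r+x_j}m\le\frac{w_j}m.$$
Since $w_0=r$, we obtain $2r+S_m=w_m\le r(1-1/m)^{-m}$.

Now apply (9) with $j=2m$, using $x_t\le x_{2m}$ for $m<t\le2m$. This gives $2-S_m\le1+r$. Combining the two bounds,
$$r\big[(1-1/m)^{-m}-1\big]\ge1.$$
Let $\epsilon\to0$ and $T\to\infty$, so that $\kappa\to1$. Then let $m\to\infty$ to conclude that $R\ge1+1/(e-1)$. ∎

### B.5 Proof of Theorem 5

Let $\pi'$ be any deterministic non-anticipatory policy, and mark its quantities with primes. Write $J_t=I_{t-1}+q_t$ and $H_t=G_t(J_t)-G_t(I_{t-1})$. With $G_{T+1}=0$, the definition of $G_t$ gives
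$$G_t(J_t)=hI_t+G_{t+1}(I_t).\tag{10}$$
Summing over $t$ shows that $\sum_tH_t=h\sum_tI_t$ for every policy.

When an order is placed, the agent may not know which of the two policies will have more stock on its arrival. We therefore compare their orders, through
$$\Psi_0=0,\qquad\Psi_t=(\Psi_{t-1}+q_t-q_t')^+.$$
This quantity is determined by $\boldsymbol\xi_{<t}$. Since $I_{t-1}-I'_{t-1}\le(J_{t-1}-J'_{t-1})^+$, induction gives $J_t-J_t'\le\Psi_t$ on every trace.

**Step 1: holding costs when $\Psi_t=0$.** Let $\Phi_t=\big(G_t(I'_{t-1})-G_t(I_{t-1})\big)^+$. We claim that
$$\Phi_{t+1}\le\big(G_t(J'_t)-G_t(J_t)\big)^+\le\Phi_t+H_t'-H_t\mathbf 1\{J_t\le J_t'\}.$$
If $J_t\le J'_t$, then $I_t\le I'_t$. The first inequality then follows from (10), and the second from the definitions of $H_t$ and $H_t'$. If $J_t>J_t'$, the first two expressions are zero and the third is nonnegative.

Sum the claim over $t$, and use $\Phi_1=0$. Since $\Psi_t=0$ implies $J_t\le J_t'$,
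$$\sum_tH_t\mathbf 1\{\Psi_t=0\}\le h\sum_tI_t'.\tag{11}$$

**Step 2: lost sales when $\Psi_t>0$.** Let $s+1,\dots,s'$ be a maximal run of periods with $\Psi_t>0$, so that $\Psi_s=0$. Write $q(s,t]=q_{s+1}+\dots+q_t$, and similarly for other sequences. Throughout the run, $q(s,t]-q'(s,t]=\Psi_t>0$.

Unrolling the stock recursion gives, for any policy,
$$\ell(s,s']=\max_{s<t\le s'}\big(d(s,t]-q(s,t]-I_s\big)^+.$$
Applying this to both policies,
$$\ell(s,s']\le\max_{s<t\le s'}\big(d(s,t]-q'(s,t]\big)^+\le\ell'(s,s']+I_s'.$$
Different runs are disjoint and have different values of $s$. Hence
$$\sum_t\ell_t\mathbf 1\{\Psi_t>0\}\le\sum_t\ell_t'+\sum_tI_t'.\tag{12}$$

**Step 3: balancing.** Let $Z_t=p\,\mathbb E_t\ell_t$. By (4), $\mathbb E_tH_t=\beta Z_t$, so $C(\pi)=(1+\beta)\mathbb E\sum_tZ_t$. Since $\Psi_t$ is determined by $\boldsymbol\xi_{<t}$, inequalities (11) and (12) give
$$\begin{aligned}
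\mathbb E\sum_tZ_t&=\mathbb E\sum_t\Big[\frac{H_t}\beta\mathbf 1\{\Psi_t=0\}+p\ell_t\mathbf 1\{\Psi_t>0\}\Big]\\
&\le\Big(\frac1\beta+\rho\Big)\mathbb E\sum_thI_t'+\mathbb E\sum_tp\ell_t'\\
&\le\max\{1,\ \rho+1/\beta\}\,C(\pi').
\end{aligned}$$
Taking the infimum over $\pi'$ proves the bound. The two special cases follow by substitution. ∎

### B.6 Proof of Theorem 6

Fix $\delta\in(0,1)$ and choose $T$ with $\delta h(T-1)\ge p$. There is exactly one customer, who is *early* ($d_1=1$) with probability $\delta$ and *late* ($d_2=1$) otherwise. Since $L\ge1$, the demand $d_1$ has not been observed when $q_2$ is chosen.

We use two instances with the same first forecast. The quantity $x=\mathbb E\min(q_1,1)$ is therefore the same in both. Suppose the rule has finite ratio $R$.

**With a signal.** In the first instance, $\xi_1$ announces whether the customer is early. One policy orders nothing in period 1, and orders one unit in period 2 if the customer is late. It costs $\delta p$. The rule pays at least $(1-\delta)hx$ for holding its first order. Hence
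$$(1-\delta)x\le R\delta\rho.$$

**Without a signal.** In the second instance there are no signals. Ordering one unit in period 1 and nothing afterwards costs at most $h$.

The rule's orders $q_1,q_2$ are independent of the customer's timing. If the customer is late, it loses $(1-q_1-q_2)^+$. If the customer is early, it holds at least $q_2$ for $T-1$ periods. Given $q_1$ and $q_2$, its expected cost is thus at least
$$(1-\delta)p(1-q_1-q_2)^++\delta h(T-1)q_2\ \ge\ (1-\delta)p(1-q_1)^+.$$
It follows that
$$R\ge(1-\delta)\rho(1-x)\ge(1-\delta)\rho-R\delta\rho^2.$$
Letting $\delta\to0$ gives $R\ge\rho$. ∎
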